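# Counting with Many Heads and LayerNorm: Sharp Norm Budgets and Their Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention layer can count to length $L$ only if its weights grow with $L$. For one head followed by layer normalization, Shaffy, Dhakal, Shrestha and Ross found the smallest norm budget up to a constant factor: $L^{3/2}$ with bare normalization and $L^{3/4}$ with a learned gain. We determine this budget up to a factor $1+o(1)$, uniformly in the number $H$ of heads. The rates are $L^{1+1/(2H)}$ and $L^{1/2+1/(4H)}$, and the leading constants are explicit functions of an elliptic modulus. In the original one-head model of dimension $d$, the budgets are asymptotic to $L^{3/2}/\sqrt{32d}$ and $L^{3/4}/(32(d-1))^{1/4}$. The lower bounds allow arbitrary projections, a residual connection and any stability constant. None of these lowers the exponent, whereas every additional head does. We also find the multi-head rates without normalization and with bare pre-normalization. At fixed dimension, $H$ heads with learned post-normalization have the same rate as $2H$ unnormalized heads.

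## 1 Introduction

Counting asks a model to add, while softmax attention averages. As the count increases, neighbouring counts receive increasingly similar representations, and a linear read-out needs large weights to separate them. Shaffy et al. (2026) quantified this cost in one attention layer. Their central theorem shows that layer normalization (LN) after attention, with a learned gain, reduces the required norm from order $L$ to order $L^{3/4}$.

That theorem assumes one head, identity projections, no residual connection and stability constant zero. It also leaves the constant open: for bare post-LN, the stated upper and lower bounds differ by a factor $\sqrt{960}\approx31$. We close this gap and show that, of the four assumptions, only the number of heads affects the answer at fixed dimension.

This paper contributes the following.

- We give an asymptotically exact formula for the post-LN budget, bare or learned, for every number of heads. The number of heads may grow with $L$ at any rate.
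- We prove the matching lower bound through a crossing lemma for normalized polynomial curves. It applies in every dimension and needs no assumption on the projections.
- We show that order $\log L$ heads are necessary and sufficient to come within a constant factor of the budget needed merely to output the number $L$.
- We obtain tight multi-head rates for unnormalized softmax and for the length cap of bare pre-LN.

## 2 Related work

The closest work is Shaffy et al. (2026), whose task and budget we adopt. Their Theorem 2 gives the one-head post-LN rates, with lower bounds based on four counts. Our Theorem 2 recovers those rates at $H=1$ and supplies their constants. Earlier, Ouellette et al. (2023) reported that softmax and LN hinder counting in experiments, and Yehudai et al. (2024) related counting to embedding dimension and vocabulary size.

It is known that a layer with $H$ heads computes a rational function of degree $O(H)$. Hsu (2026), Hsu and Xu (2026) and Viswanathan et al. (2026) use this structure to study how many heads represent a Boolean function. We start from the same structure and ask for the best accuracy at a given norm.

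Several of our tools come from approximation theory. Beckermann et al. (2021) express rational interpolants of an inverse square root through Blaschke products, and place the nodes using the solution of Zolotarev's problem (see Ng and Tsang, 2015). Our Lemma 3 is a variant of their formula with an odd number of nodes. Deriving lower bounds from an alternating error is de la Vallée Poussin's method. Polynomial curves of nearly constant length, such as our two-head example, are familiar from the approximation of circular arcs (Vavpetič and Žagar, 2017).

Rational approximation alone describes representations that lie in a plane. A network is under no such restriction, and our crossing lemma shows that leaving the plane does not help.

## 3 Problem setup

An input contains $n$ spaces and $m$ letters, with $n+m\le L$, and ends in a boundary token. The target is $n$. The three symbols have embeddings $e_s,e_\ell,e_\#\in\mathbb R^d$, where $d\ge3$.

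**Model.** Head $j$ gives symbol $a$ the score $c_a^j=(W_Q^je_\#)^\top W_K^je_a/\sqrt d$. With the output projection absorbed into the value matrices, the boundary representation is

$$
h(n,m)=\sum_{j=1}^H W_V^j\,\frac{ne^{c_s^j}e_s+me^{c_\ell^j}e_\ell+e^{c_\#^j}e_\#}{ne^{c_s^j}+me^{c_\ell^j}+e^{c_\#^j}}. \tag{1}
$$

All projections are $d\times d$ matrices of spectral norm at most one, so they cannot hide any amplification. One head with identity projections is the model of Shaffy et al. *Linear attention* replaces each fraction in (1) by $nc_s^je_s+mc_\ell^je_\ell+c_\#^je_\#$.

Put $P=I-\mathbf 1\mathbf 1^\top/d$ and

$$
\mathrm{LN}_\varepsilon(h)=\frac{\sqrt d\,Ph}{\sqrt{\|Ph\|^2+d\varepsilon}}.
$$

The prediction $\hat y$ is $w^\top h$ without normalization, $w^\top\mathrm{LN}_\varepsilon(h)$ under *bare post-LN*, and $w^\top(g\odot\mathrm{LN}_\varepsilon(h)+\beta)$ under *learned post-LN*. *Bare pre-LN* normalizes the embeddings before (1) and predicts $w^\top h$. A residual connection adds $e_\#$ to $h$. By default there is none and $\varepsilon=0$. Every normalization that occurs must be defined.

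**Error and budget.** Let $E^\star(L;B)$ be the infimum of $\max_{n+m\le L}|\hat y(n,m)-n|$ over models in which each of $e_s,e_\ell,e_\#,w,g,\beta$ that is present has Euclidean norm at most $B$. The budget for correct rounding is

$$
B_{\min}=\inf\{B>0:E^\star(L;B)<1/2\}.
$$

## 4 Counting with regression

### 4.1 Heads without layer normalization

We begin with the baseline against which normalization should be measured. All proofs are in the appendices.

**Theorem 1 (No normalization).** *For fixed $H\ge1$ and $d\ge3$, softmax attention has $B_{\min}=\Theta(L^{1/2+1/(2H)})$ as $L\to\infty$.*

One head produces a multiple of $n/(n+\gamma)$, whose first nonlinear term is quadratic. Each further head can cancel one more term, which leaves an error of order $L^{H+1}/\gamma^H$. The read-out and the embedding together must supply a factor of order $\gamma$.

### 4.2 Post-normalization: each head counts twice

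After normalization, the prediction is a shift $t$ plus a linear function of a unit vector. The largest available norm $M$ of that linear function is the *magnification*, and the shift satisfies $|t|\le\vartheta M$. Lemma 2 shows that

$$
(M,\vartheta)=\begin{cases}(\sqrt d\,B,\ 0),&\text{bare post-LN},\\ (\sqrt{d-1}\,B^2,\ 1/\sqrt{d-1}),&\text{learned post-LN}.\end{cases} \tag{2}
$$

The answer involves the elliptic modulus

$$
\mathsf k(q)=\left(\frac{\sum_{j\in\mathbb Z}q^{(j+1/2)^2}}{\sum_{j\in\mathbb Z}q^{j^2}}\right)^2.
$$

This is an increasing bijection of $(0,1)$, with $\mathsf k(q)\sim4\sqrt q$ as $q\to0$.

**Theorem 2 (Sharp post-normalization budgets).** *Let $H\ge1$ and $d\ge3$, with $d\le\sqrt L$ if $H\ge2$. Put $k=\mathsf k\big((2L)^{-1/H}\big)$. As $L\to\infty$, parts (a) and (b) hold uniformly in $H$ and $d$.*

**(a) Bare post-normalization.**

$$
B_{\min}=(1+o(1))\,\frac{L}{\sqrt d}\,\frac{1+k^2}{2k}=\Theta\!\left(\frac{L^{1+1/(2H)}}{\sqrt d}\right).
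$$

**(b) Learned gain and bias.** *With $\vartheta=1/\sqrt{d-1}$,*

$$
B_{\min}=(1+o(1))\left[\frac{L}{2k\sqrt{d-1}}\left(1+\frac{(k-\vartheta)_+^2}{1-\vartheta^2}\right)\right]^{1/2}=\Theta\!\left(\frac{L^{1/2+1/(4H)}}{d^{1/4}}\right).
$$

**(c) Optimal error.** *For fixed $H$, as $L\to\infty$ and $M/L\to\infty$, both variants satisfy*

$$
E^\star(L;B)=(1+o(1))\,L\left(\frac{L}{8M}\right)^{2H}.
$$

*For all $B>0$ and $L\ge L_0(H)$, the optimal error is $\Theta_H(\min\{L,L^{2H+1}/M^{2H}\})$. Zero error is impossible whenever $L\ge2H+1$.*

**(d) Scope.** *The lower bounds hold for all $d\ge3$, projections of any norm and any $\varepsilon\ge0$, with or without a residual connection. For $H=1$, identity projections achieve the upper bounds. Linear attention obeys the $H=1$ formulas with any number of heads.*

For $H=o(\log L)$, both budgets correspond to the magnification

$$
M_{\min}\sim\frac L8\,(2L)^{1/(2H)}.
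$$

In particular, the model of Shaffy et al. has

$$
B_{\min}^{\rm bare}\sim\frac{L^{3/2}}{\sqrt{32d}},\qquad B_{\min}^{\rm learned}\sim\frac{L^{3/4}}{(32(d-1))^{1/4}}. \tag{3}
$$

If $H/\log L\to\infty$, the budgets are asymptotic to $L/\sqrt d$ and $\sqrt{L/(1+\sqrt{d-1})}$. These are the smallest budgets at which the output can reach $L$. By the $\Theta$ bounds, a constant multiple of them suffices exactly when $H=\Omega(\log L)$.

**The curve.** Normalization cancels the common denominator of the heads. On space-only inputs, what remains is the direction of a polynomial curve of degree $H$. Let $x=n/M$ and let $u,v$ be orthonormal. One head can produce the line $u+xv$, of length $\sqrt{1+x^2}$. Two heads can produce the parabola $(1-x^2/2)u+xv$, of length $\sqrt{1+x^4/4}$. Reading its $v$-coordinate after normalization gives

$$
\hat y=\frac{n}{\sqrt{1+n^4/(4M^4)}},\qquad 0\le n-\hat y\le\frac{L^5}{8M^4}.
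$$

Magnification $L^{5/4}$ now suffices, in place of $L^{3/2}$.

**Why each head gains two orders and no more.** We build a planar curve of degree $H$ whose prediction is correct at $2H+1$ prescribed points. Its error alternates in sign between them. A more accurate competitor would have to cross this prediction repeatedly within the counting range. Continued beyond that range, our prediction oscillates between the extreme values that normalization permits, which forces further crossings. The total exceeds what the degrees allow.

**Where the modulus enters.** With few heads, the counts occupy a small part of the output range $[t-M,t+M]$, and Chebyshev points are asymptotically the best interpolation nodes. With order $\log L$ heads, the counts occupy a fixed fraction of that range. The nodes then come from Zolotarev's problem, and the bias helps by moving the counts toward the middle of the range.

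### 4.3 Pre-normalization: a higher cap

**Theorem 3 (Bare pre-normalization).** *For $L\ge H+1$ and unrestricted vector norms, the optimal error of softmax attention is*

$$
\Theta_H\!\left(\frac{L^{H+1}}{(L+e^{2\sqrt d})^H}\right).
$$

*The largest length at which error below $1/2$ is possible is $\Theta_H\big(e^{2\sqrt d\,H/(H+1)}\big)$.*

The heads cancel nonlinear terms as in Theorem 1. Normalized embeddings keep every scale $\gamma$ below $e^{2\sqrt d}$, so a cap remains.

### 4.4 The placements compared

The table gives the orders of growth, with budgets taken at fixed $d$. The one-head column is due to Shaffy et al.

| Quantity | One head | Two heads | $H$ heads |
|---|---|---|---|
| Budget, learned post-LN | $L^{3/4}$ | $L^{5/8}$ | $L^{1/2+1/(4H)}$ |
| Budget, no LN | $L$ | $L^{3/4}$ | $L^{1/2+1/(2H)}$ |
| Budget, bare post-LN | $L^{3/2}$ | $L^{5/4}$ | $L^{1+1/(2H)}$ |
| Length cap, bare pre-LN | $e^{\sqrt d}$ | $e^{4\sqrt d/3}$ | $e^{2\sqrt dH/(H+1)}$ |

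Learned post-LN changes the exponent exactly as doubling the heads does. Also, softmax and linear attention have equal post-LN budgets only for one head. With two or more heads, softmax is polynomially cheaper.

## 5 Comparison with reported experiments

Shaffy et al. (Table 3) trained one-head models with $d=16$ on a grid of lengths. For bare post-LN, (3) predicts a largest length of about $8B^{2/3}$. At all six budgets, this value lies between their last success and first failure.

| $B$ | 10 | 30 | 100 | 300 | 1000 | 3000 |
|---|---|---|---|---|---|---|
| Last success | 20 | 50 | 100 | 200 | 500 | 1000 |
| Prediction | 37 | 77 | 172 | 359 | 800 | 1664 |
| First failure | 50 | 100 | 200 | 500 | 1000 | 2000 |

With a learned gain, the predictions $169$, $730$ and $3634$ at $B=10,30,100$ also lie in the reported brackets. At their three larger budgets, training stops short of the prediction. These comparisons are only a consistency check, since the theorem is asymptotic.

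## 6 Conclusion

The norm needed to count with one post-normalized attention layer is determined to leading order for every number of heads. Each head adds two orders of accuracy, and a planar representation is asymptotically optimal.

**Implications for counting range.** At fixed $H$ and $d$, learned post-LN counts to length $\Theta(B^{4H/(2H+1)})$. Additional heads move the exponent from $4/3$ toward the limit $2$ imposed by the output range.

**Limitations.** We treat one layer in exact arithmetic. The constructions use cancellation between heads, and we do not study whether training finds them. The condition $d\le\sqrt L$ lets bounded key matrices suppress the letters. It can be dropped if those matrices are unrestricted (Appendix D.7).

## Appendix A. Conventions and classical facts

Subscripts on $O$ and $\Theta$ list the parameters on which constants may depend. The coordinate vectors are $\mathbf f_1,\dots,\mathbf f_d$.

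For an interval $[a,a']\subset(-1,1)$, put $\lambda=\frac12(\operatorname{artanh}a'-\operatorname{artanh}a)$. We call $\tanh\lambda$ its *modulus*. Its *nome* is the number $q$ with $\mathsf k(q)=\tanh\lambda$.

We use the following classical results.

1. **Landen's identity.** We have $\mathsf k(q)=2\sqrt{\mathsf k(q^2)}/(1+\mathsf k(q^2))$. Thus $\mathsf k(q)=\tanh\lambda$ implies $\sqrt{\mathsf k(q^2)}=\tanh(\lambda/2)$.

2. **Chebyshev–Blaschke products** (Zolotarev; see Ng and Tsang, 2015). Let $0<q<1$, $N\ge1$, $r=\sqrt{\mathsf k(q^2)}$ and $Z=\sqrt{\mathsf k(q^{2N})}$. There are $y_1,\dots,y_N\in(-r,r)$ such that
$$T(y)=\prod_{i=1}^N\frac{y-y_i}{1-y_iy}$$
satisfies $|T|\le Z$ on $[-r,r]$ and takes the values $\pm Z$ alternately at $N+1$ points there.

3. **Markov's inequality.** A polynomial $p$ of degree at most $N$ on an interval $I$ satisfies $\max_I|p'|\le(2N^2/|I|)\max_I|p|$.

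4. **Schwarz–Pick.** A holomorphic self-map $\psi$ of the unit disc that is real on $(-1,1)$ satisfies $|\operatorname{artanh}\psi(z)-\operatorname{artanh}\psi(z')|\le|\operatorname{artanh}z-\operatorname{artanh}z'|$ on that interval.

## Appendix B. A scalar lemma for several heads

**Lemma 1.** *Let $L\ge H+1$, $\gamma_j>0$ and $f(x)=\sum_{j=1}^H(\alpha_jx+\gamma_jr_j)/(x+\gamma_j)$. Put $K=\sup_{x\ge0}|f(x)|$ and $\Gamma=\max_j\gamma_j$. Then $\delta=\max_{n=0,\dots,L}|f(n)-n|$ satisfies*

$$
\delta\ge c_H\,\frac{L^{H+1}}{(L+\min\{K,\Gamma\})^H}
$$

*for a constant $c_H>0$.*

*Proof.* Let $\Delta(x)=\prod_j(x+\gamma_j)$. The polynomial $\Pi(x)=(x-f(x))\Delta(x)$ is monic of degree $H+1$. It is bounded by $\delta\Delta(L)$ at the counts $i\lfloor L/(H+1)\rfloor$, $0\le i\le H+1$, whose spacing is at least $L/(2H+2)$. Lagrange interpolation bounds its leading coefficient and its value at any $X\ge L$:

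$$
1\le C_H\,\delta\Delta(L)L^{-H-1},\qquad |\Pi(X)|\le C_H\,\delta\Delta(L)(X/L)^{H+1}.
$$

The first inequality gives the bound with $\Gamma$. At $X=L+2K$ we have $\Pi(X)\ge X\Delta(L)/2$, so the second gives the bound with $K$. ∎

For the upper bounds, take distinct $\gamma_j>0$ and define $\alpha_j$ by the partial fraction expansion

$$
\sum_{j=1}^H\frac{\alpha_j}{S+\gamma_j}=1-\prod_{j=1}^H\frac{S}{S+\gamma_j}. \tag{4}
$$

Setting $S=n+m\le L$ gives

$$
0\le n-\sum_j\frac{\alpha_jn}{n+m+\gamma_j}\le\frac{L^{H+1}}{\prod_j(L+\gamma_j)}. \tag{5}
$$

## Appendix C. Proof of Theorem 1

At $m=0$, the prediction has the form in Lemma 1, with $\gamma_j=e^{c_\#^j-c_s^j}$ and $|\alpha_j|,|r_j|\le B^2$. Hence $K\le HB^2$. Error below $1/2$ forces $L+HB^2=\Omega_H(L^{1+1/H})$, which gives the lower bound.

Conversely, put $\gamma=2L^{1+1/H}$ and $\gamma_j=j\gamma$. Rescaling $S$ in (4) shows that $\max_j|\alpha_j|=\Theta_H(\gamma)$. Take $B^2=\max_j|\alpha_j|$ and

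$$
e_\#=B\mathbf f_1,\quad e_s=w=B\mathbf f_2,\quad e_\ell=0,
$$

$$
W_Q^j=I,\quad W_K^j=\frac{\sqrt d\log\gamma_j}{B^2}I,\quad W_V^j=\frac{\alpha_j}{B^2}I.
$$

These matrices have norm at most one for large $L$. The prediction is the sum in (5), so its error is below $1/2$. ∎

## Appendix D. Proof of Theorem 2

### D.1 Reduction to a scalar problem

Let $\mathcal F_H$ consist of the functions $p/\sqrt Q$, where $p,Q$ are real polynomials with $\deg p\le H$, $\deg Q\le2H$ and $p^2\le Q$ on $\mathbb R$. Each is defined where $Q>0$. Given $M>0$ and $t\in\mathbb R$, put

$$
x_n=\frac{n-t}{M},\qquad \mathcal E(M,t)=M\inf_{f\in\mathcal F_H}\ \max_{n=0,\dots,L}|f(x_n)-x_n|,
$$

where $f$ must be defined at every $x_n$. The class is closed under affine changes of variable and under multiplication by constants in $[0,1]$. Therefore $\mathcal E(M,t)$ is nonincreasing in $M$.

**Lemma 2 (Normalized polynomial curves).** *Allow arbitrary projections, any $\varepsilon\ge0$ and an optional residual connection. Every post-LN model of budget $B$ satisfies $\hat y(n,0)=t+Mf(x_n)$ for some $f\in\mathcal F_H$ and $|t|\le\vartheta M$, with $M,\vartheta$ as in (2). For linear attention one may take $f\in\mathcal F_1$.*

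*Proof.* Let $\Delta(n)=\prod_j(n+e^{c_\#^j-c_s^j})$. Then $\mathbf p(n)=\Delta(n)Ph(n,0)$ is a vector polynomial of degree at most $H$. For linear attention take $\Delta=1$, and the degree is at most one. In both cases

$$
\hat y(n,0)=t+\frac{\mathbf a^\top\mathbf p(n)}{\sqrt{\|\mathbf p(n)\|^2+d\varepsilon\Delta(n)^2}}.
$$

For bare LN, $t=0$ and $\mathbf a=\sqrt d\,Pw$. For learned LN, $t=w^\top\beta$ and $\mathbf a=\sqrt d\,P(g\odot w)$, so $|t|\le B^2$ and

$$
\|\mathbf a\|\le\sqrt d\sum_i|g_iw_i|\,\|P\mathbf f_i\|\le\sqrt{d-1}\,B^2.
$$

Thus $\|\mathbf a\|\le M$ in both cases, and Cauchy–Schwarz completes the proof. ∎

These bounds on the magnification and the shift are attained together. Put $v=P\mathbf f_1/\|P\mathbf f_1\|$. Take $w=Bv$ for bare LN. Take $g=w=B\mathbf f_1$ and $\beta=(t/B)\mathbf f_1$ for learned LN. For any $|t|\le\vartheta M$ and $\varepsilon=0$, this gives

$$
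\hat y=t+M\,v^\top Ph/\|Ph\|. \tag{6}
$$

### D.2 An interpolating curve

Parametrize $x\in(-1,1)$ by $x=2z/(1+z^2)$ with $z\in(-1,1)$, so that $\operatorname{artanh}x=2\operatorname{artanh}z$. Put

$$
\sigma(\xi)=\frac{\xi}{\sqrt{1+\xi^2}},\qquad F(x)=\frac{x}{\sqrt{1-x^2}}=\frac{2z}{1-z^2}.
$$

Then $\sigma(F(x))=x$. We approximate $F$ by a rational function; compare Beckermann et al. (2021, equation (2.8)).

**Lemma 3.** *Let $z_1,\dots,z_{2H+1}\in(-1,1)$, and put*

$$
b(z)=\prod_i\frac{z-z_i}{1-z_iz},\qquad c=b(0),\qquad \psi(z)=\frac{b(z)-c}{z(1-cb(z))}.
$$

*There are $a_0\in\mathbb R$, $a_1,\dots,a_H>0$ and distinct $\tau_1,\dots,\tau_H\in(-1,1)$ such that*

$$
R(x)=a_0+\sum_{j=1}^H\frac{a_jx}{1-\tau_jx} \tag{7}
$$

*satisfies*

$$
F(x)-R(x)=4b(z)W(z),\qquad W(z)=\frac{1-cz}{(1-z^2)(1-cb(z))(1+\psi(z))}>0. \tag{8}
$$

*If all $|z_i|\le1-\eta$, then $\sum_{j=0}^H|a_j|=O_\eta(1)$, and $W=\Theta_\eta(1)$ on $[-1+\eta,1-\eta]$, uniformly in $H$.*

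*Proof.* The function $(b-c)/(1-cb)$ is a Blaschke product of degree $2H+1$ that vanishes at zero. Hence $\psi$ is a Blaschke product of degree $2H$ with real coefficients. Since $b(\pm1)=\pm1$, we have $\psi(\pm1)=1$. The $2H$ solutions of $\psi=-1$ are simple and lie on the unit circle, so they form $H$ nonreal pairs $\zeta_j,\bar\zeta_j$. Moreover,

$$
\frac{1-\psi(z)}{1+\psi(z)}=\sum_{\psi(\zeta)=-1}\frac1{|\psi'(\zeta)|}\,\frac{\zeta+z}{\zeta-z}.
$$

Indeed, the residues agree because $\zeta\psi'(\zeta)/\psi(\zeta)=|\psi'(\zeta)|$ on the circle. The difference of the two sides is then a constant, which is imaginary on the circle and real at zero.

Put $\tau_j=\operatorname{Re}\zeta_j$ and $\mu_j=2/|\psi'(\zeta_j)|$. Pairing conjugate terms gives

$$
S(x):=\frac{1+z^2}{1-z^2}\,\frac{1-\psi}{1+\psi}=\sum_{j=1}^H\frac{\mu_j}{1-\tau_jx}.
$$

Define

$$
R(x)=\frac{\big((1+c^2)x-2c\big)S(x)-2c}{1-c^2}.
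$$

This has the form (7), with

$$
a_0=-\frac{2c(1+\sum_j\mu_j)}{1-c^2},\qquad a_j=\frac{\mu_j(1+c^2-2c\tau_j)}{1-c^2}>0.
$$

Using $\big((1+c^2)x-2c\big)(1+z^2)=2(z-c)(1-cz)$, we obtain

$$
\begin{aligned}
(1-c^2)(1-z^2)(1+\psi)(F-R)&=2(1-cz)\big[(z+c)(1+\psi)-(z-c)(1-\psi)\big]\\
&=4(1-cz)(c+z\psi).
\end{aligned}
$$

Since $c+z\psi=(1-c^2)b/(1-cb)$, this proves (8).

Finally, $c=-\prod_iz_i$ and

$$
\psi(z_1)=\prod_{i\ge2}z_i, \tag{9}
$$

including when $z_1=0$. Suppose all $|z_i|\le1-\eta$. Then $|c|\le1-\eta$, and Schwarz–Pick gives $|\operatorname{artanh}\psi|\le3\operatorname{artanh}(1-\eta)$ on $[-1+\eta,1-\eta]$. This bounds $W$ above and below. It also bounds $\sum_j\mu_j=(1-\psi(0))/(1+\psi(0))$, and hence the $a_j$. ∎

From now on write $G=\sigma\circ R$ and $D(x)=\prod_j(1-\tau_jx)$. On $(-1,1)$ we have $D>0$ and $G=DR/\sqrt{D^2+(DR)^2}$. Thus $G$ is the restriction of a member of $\mathcal F_H$.

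### D.3 The crossing lemma

**Lemma 4.** *Let $R$ have the form (7), with $a_1,\dots,a_H>0$ and distinct $\tau_j\in(-1,1)$. Let $-1<\xi_0<\dots<\xi_{2H+1}<1$. No $f\in\mathcal F_H$ satisfies*

$$
(-1)^{i+1}\big(f(\xi_i)-G(\xi_i)\big)>0\qquad(0\le i\le2H+1). \tag{10}
$$

*Proof.* Suppose $f=p/\sqrt Q$ does. Adding a small positive multiple of $(1+x^2)^H$ to $Q$ preserves (10), so assume this has been done.

Substitute $x=\tan\phi$. Multiply $p$, $D$ and $U=DR$ by $\cos^H\phi$, and multiply $Q$ by $\cos^{2H}\phi$. This gives homogeneous polynomials $\tilde p,\tilde D,\tilde U,\tilde Q$ in $(\cos\phi,\sin\phi)$, with $\tilde p^2<\tilde Q$ for every $\phi$.

The function $\tilde D=\prod_j(\cos\phi-\tau_j\sin\phi)$ has $H$ simple zeros modulo $\pi$. At these zeros $\tilde U\ne0$, because each $a_j\ne0$. Hence

$$
\tilde f=\frac{\tilde p}{\sqrt{\tilde Q}},\qquad \tilde G=\frac{\tilde U}{\sqrt{\tilde U^2+\tilde D^2}}
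$$

are real analytic on $\mathbb R$, and $|\tilde f|<1$. For $|\phi|<\pi/4$ they equal $f(\tan\phi)$ and $G(\tan\phi)$.

Between consecutive zeros of $\tilde D$,

$$
\frac{d}{d\phi}\frac{\tilde U}{\tilde D}=\sum_j\frac{a_j}{(\cos\phi-\tau_j\sin\phi)^2}>0.
$$

So $\tilde U/\tilde D$ runs from $-\infty$ to $+\infty$ on each such arc, and $\tilde G$ runs from one of $\pm1$ to the other. Both $\tilde f-\tilde G$ and $\tilde f+\tilde G$ therefore vanish inside every arc.

One arc contains $(-\pi/4,\pi/4)$. On it $\tilde D>0$, so $\tilde f-\tilde G$ is positive at the left endpoint and negative at the right endpoint. Together with (10), this gives at least $2H+3$ zeros of $\tilde f-\tilde G$ in that arc.

Take $H$ consecutive open arcs that include this one. Their total length is $\pi$. Counted with multiplicity, $\tilde f^2-\tilde G^2$ has at least

$$
H+(H-1)+(2H+3)=4H+2
$$

zeros in them. Its numerator $\tilde p^2(\tilde U^2+\tilde D^2)-\tilde U^2\tilde Q$ is homogeneous of degree $4H$. It is negative at the zeros of $\tilde D$, so it does not vanish identically. It therefore has at most $4H$ zeros modulo $\pi$, a contradiction. ∎

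### D.4 The error at integer counts

**Proposition 1.** *Fix $\eta\in(0,1)$. Suppose $L\ge L_0(\eta)$, $H\le L^{1/4}$ and $[x_0,x_L]\subset[-1+\eta,1-\eta]$. Let $q$ be the nome of this interval. There is a function $G$ from Lemma 3, with all $|z_i|\le1-\eta$, whose error $\mathcal E_G=M\max_n|G(x_n)-x_n|$ has the following properties.*

1. *Both $\mathcal E(M,t)$ and $\mathcal E_G$ are $\Theta_\eta(Lq^H)$.*
2. *As $L\to\infty$ and $M/L\to\infty$, uniformly in $H$ and $t$,*
$$\mathcal E(M,t)\ge(1-o(1))^H\,L\left(\frac L{8M}\right)^{2H}.$$
*If $t=0$, then also $\mathcal E_G\le(1+o(1))^HL(L/(8M))^{2H}$.*

*Proof.* Constants may depend on $\eta$. Put $N=2H+1$ and $\rho=L/M$, and let $\tanh\lambda$ be the modulus of $[x_0,x_L]$.

**Choice of nodes.** Let $J$ be the corresponding interval of $z$-values. Its length in the coordinate $\operatorname{artanh}z$ is $\lambda$. Let $\omega$ be its midpoint in that coordinate. The map $y=\tanh(\operatorname{artanh}z-\omega)$ sends $J$ onto $[-r,r]$, where $r=\tanh(\lambda/2)=\sqrt{\mathsf k(q^2)}$.

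Take $T$ and $Z$ from Appendix A, and let $z_i\in J$ correspond to the zeros of $T$. Each Blaschke factor depends only on a difference of $\operatorname{artanh}$ coordinates, so $b(z)=T(y)$.

The nome $q$ is bounded away from one. Hence $\lambda$, $r$ and $\sqrt q$ are all $\Theta(\rho)$, and $Z=\Theta(q^{N/2})$. It follows that

$$
MZ=\Theta(Lq^H). \tag{11}
$$

By (8) and the mean value theorem, for $z\in J$,

$$
x-G(x)=4b(z)\Omega(z),\qquad \Omega(z)=(1+\xi^2)^{-3/2}W(z)=\Theta(1), \tag{12}
$$

where $\xi$ lies between $F(x)$ and $R(x)$.

**Moving the extrema to integers.** Write $T=T_1/T_2$ with $T_2(y)=\prod_i(1-y_iy)$. On $[-r,r]$ we have $|(\log T_2)'|\le Nr/(1-r^2)$. Any $y\in[-r,r]$ lies in a subinterval of length $r(1-r^2)/N$, and on that subinterval $|T_1|\le eZT_2(y)$. Markov's inequality gives

$$
|T'(y)|\le\frac{2eN^3Z}{r(1-r^2)}+\frac{NrZ}{1-r^2}=O(N^3Z/r).
$$

Regard the $N+1$ alternation points of $T$ as real values of $n\in[0,L]$, and round each to a nearest integer. This moves $y$ by $O(1/M)=O(r/L)$. It therefore changes $T$ by $O(N^3Z/L)=O(L^{-1/4}Z)$.

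For large $L$ the signs are preserved, so the rounded counts $n_0<\dots<n_N$ are distinct. Since $N$ is odd, the sign at $n_i$ is $(-1)^{i+1}$.

Suppose some $f\in\mathcal F_H$ had $|f(x)-x|<|G(x)-x|$ at every $x_{n_i}$. Then $f-G$ would have the sign of $x-G(x)$ at each of these points, contrary to Lemma 4. Consequently

$$
\big(1-O(L^{-1/4})\big)\,4MZ\inf_J\Omega\le\mathcal E(M,t)\le\mathcal E_G\le4MZ\sup_J\Omega. \tag{13}
$$

With (11) and (12), this proves part 1.

**The leading constant.** Let $\rho\to0$. Put $z_*=\max_J|z|$ and $\kappa=(1+z_*^2)/(1-z_*^2)\ge1$. Throughout the interval, $1-x^2=(1+o(1))\kappa^{-2}$. Hence $2\lambda\sim\kappa^2\rho$ and $\sqrt q\sim\kappa^2\rho/8$. Since $Z\sim2q^{N/2}$,

$$
4MZ=(1+o(1))^H\,\kappa^{4H+2}\,L(\rho/8)^{2H}. \tag{14}
$$

On $J$ we have $|b|\le Z=o(1)$, so $\xi=F(x)+o(1)$ and $(1+\xi^2)^{-3/2}\sim\kappa^{-3}$. Also $|cz|\le z_*^2$. By (9) and Schwarz–Pick, $|\psi|\le z_*^2+\lambda$. Thus $W\ge(1-o(1))\kappa^{-1}$ and $\Omega\ge(1-o(1))\kappa^{-4}$. Because $\kappa^{4H-2}\ge1$, (13) and (14) give the lower bound.

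If $t=0$, then $z_*\le\rho$. In that case $\kappa\to1$ and $\Omega\to1$ uniformly on $J$, which gives the upper bound. ∎

### D.5 Realization by attention

**Lemma 5.** *Let $G$ be as in Proposition 1, and let $|t|\le\vartheta M$.*

1. *If $H=1$, a model of budget $B$ with identity projections predicts exactly $t+MG(x_n)$ on every input, under either attention rule.*
2. *If $H=O(\log L)$, $d\le\sqrt L$ and $L$ is large, a softmax model of budget $B$ predicts $t+MG(x_n)$ to within $\exp(-M^{1/6})$ on every input.*

*Proof.* Use the read-out (6). Choose a centered unit vector $u\perp v$ and put $\mathbf p(x)=D(x)(u+R(x)v)$. Then $v^\top\mathbf p/\|\mathbf p\|=G$ on $(-1,1)$, so it suffices to give $Ph(n,m)$ the direction of $\mathbf p(x_n)$.

For $H=1$, write $\mathbf p(x_n)=A+nC$. We use the realization of Shaffy et al. With $o_1=\mathbf 1/\sqrt d$ and small $\nu>0$, set

$$
e_\#=\nu(A+o_1),\qquad e_s=\nu\big(C+(\|A\|^2+1-A^\top C)o_1\big),\qquad e_\ell=0.
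$$

Then $c_s=c_\#>0$, and $Ph(n,m)$ is a positive multiple of $A+nC$ under both rules.

For part 2, note that $M>L/2$ and $|t|<M$. Expand in partial fractions:

$$
Y(n):=\frac{\mathbf p(x_n)}{\prod_{j=1}^H(j+n/M)}=Y_\infty+\sum_{j=1}^H\frac{Y_j}{j+n/M},\qquad Y_j=\frac{\mathbf p(-j-t/M)}{\prod_{i\ne j}(i-j)}.
$$

Here $Y_\infty$ is the coefficient of $x^H$ in $\mathbf p$. With $\gamma_j=jM$, $C_j=Y_\infty/H$ and $A_j=C_j+Y_j/j$, this becomes

$$
Y(n)=\sum_j\frac{nC_j+\gamma_jA_j}{n+\gamma_j}.
$$

By Lemma 3, the norms of the coefficients of $\mathbf p$ sum to $O_\eta(2^H)$. Also $\|\mathbf p(x_n)\|\ge D(x_n)\ge\eta^H$. Therefore, for $0\le n\le L$,

$$
\sum_j(\|A_j\|+\|C_j\|)\le e^{O_\eta(H\log(2H))},\qquad \|Y(n)\|\ge\Big(\frac{\eta}{H+2}\Big)^H. \tag{15}
$$

Complete $o_1$ to an orthonormal triple $o_1,o_2,o_3$, and put $\Lambda=M^{1/5}$. Choose

$$
e_\#=Bo_1,\quad e_s=Bo_2,\quad e_\ell=Bo_3,\quad W_Q^j=o_1o_1^\top,
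$$

$$
W_K^j=\frac{\sqrt d}{B^2}\,o_1\big((\log\gamma_j)o_1-\Lambda o_3\big)^\top,\qquad W_V^j=\nu(A_jo_1^\top+C_jo_2^\top).
$$

A small $\nu>0$ makes $\|W_V^j\|\le1$. For large $L$, both cases of (2) give $B^2\ge M/\sqrt d$. Since $d\le\sqrt{2M}$, we get $\|W_K^j\|=O(d\Lambda/M)=o(1)$.

The scores are $c_\#^j=\log\gamma_j$, $c_s^j=0$ and $c_\ell^j=-\Lambda$. Thus $h$ is centered and

$$
\frac{h(n,m)}{\nu B}=\sum_j\frac{nC_j+\gamma_jA_j}{n+\gamma_j+me^{-\Lambda}}.
$$

Since $m/\gamma_j<2$, this differs from $Y(n)$ by at most $2e^{-\Lambda}\sum_j(\|A_j\|+\|C_j\|)$. For nonzero vectors $X,Y$, the corresponding unit vectors differ by at most $2\|X-Y\|/\|Y\|$. By (15), the normalization is defined, and the prediction differs from $t+MG(x_n)$ by at most

$$
M\exp\big(-\Lambda+O_\eta(H\log(2H))\big)\le\exp(-M^{1/6}).\qquad∎
$$

### D.6 From error to budget

For $0<k\le1$ and $0\le\vartheta\le1/\sqrt2$, define the continuous function

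$$
\Phi(k,\vartheta)=\frac1{2k}\left(1+\frac{(k-\vartheta)_+^2}{1-\vartheta^2}\right).
$$

**Lemma 6.** *Let $k<1$. An interval in $(-1,1)$ with modulus at most $k$ and left endpoint in $[-\vartheta,\vartheta]$ has length at most $1/\Phi(k,\vartheta)$. The interval of modulus $k$ starting at $-\min\{k,\vartheta\}$ attains this length.*

*Proof.* Extend the interval to the right until its modulus is $k=\tanh\lambda$. It is then $[\tanh(\omega-\lambda),\tanh(\omega+\lambda)]$ for some $\omega$. Its length is $2\sinh2\lambda/(\cosh2\omega+\cosh2\lambda)$, which decreases in $|\omega|$. Subject to $|\omega-\lambda|\le\operatorname{artanh}\vartheta$, the best choice is $\omega=(\lambda-\operatorname{artanh}\vartheta)_+$. The length is then $2k$ if $k\le\vartheta$, and $2k(1-\vartheta^2)/(1+k^2-2k\vartheta)$ otherwise. ∎

**Proof of (a) and (b).** Put $q_*=(2L)^{-1/H}$, $k=\mathsf k(q_*)$ and $M_*=L\Phi(k,\vartheta)$. By (2), both asymptotic formulas state that $M_{\min}\sim M_*$. The $\Theta$ forms then follow from $1\le2k\Phi\le2$ and $\mathsf k(q)=\Theta(\sqrt q)$ on $(0,1)$.

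To prove uniformity, take any sequence of admissible $(L,H,d)$ with $L\to\infty$. After passing to a subsequence, assume $q_*\to q_\infty\in[0,1]$ and $\vartheta\to\vartheta_\infty$. Fix $\delta\in(0,1/2)$. By monotonicity in $B$, it suffices to show that error below $1/2$ is eventually possible at $M=(1+\delta)M_*$ and impossible at $M=(1-\delta)M_*$.

*Case 1: $q_\infty=0$.* Here $H=o(\log L)$ and $M_*\sim L/(8\sqrt{q_*})$. At $M=(1\pm\delta)M_*$ we have $L/M\to0$ and

$$
L\left(\frac L{8M}\right)^{2H}=\frac12\,(1\pm\delta+o(1))^{-2H}.
$$

Every admissible shift has $|x_0|\le1/\sqrt2$, so Proposition 1 applies with $\eta=1/4$. Its second part and Lemma 2 give the lower bound. Its second part with $t=0$ and Lemma 5 give the upper bound.

*Case 2: $0<q_\infty<1$.* Here $H=\Theta(\log L)$.

At $M=(1+\delta)M_*$, take $t=M\min\{k,\vartheta\}$. The interval $[x_0,x_L]$ has the same left endpoint as the extremal interval of Lemma 6, and is shorter by the factor $1+\delta$. It stays in a compact subset of $(-1,1)$, and its nome $q$ tends to a limit below $q_\infty$. By Proposition 1,

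$$
\mathcal E_G=O(Lq^H)=O\big((q/q_*)^H\big)\to0.
$$

Lemma 5 gives the upper bound.

Now let $M=(1-\delta)M_*$. By continuity, there is a fixed $q'\in(q_\infty,1)$ such that $k'=\mathsf k(q')$ eventually satisfies $L/M>1/\Phi(k',\vartheta)$. Let $|t|\le\vartheta M$. By Lemma 6, either $x_L\ge1$ or $[x_0,x_L]$ has modulus greater than $k'$.

Keep $t$ fixed and increase $M$. The interval shrinks continuously to the point $0$, so it has modulus exactly $k'$ at some $M'>M$. Its left endpoint is still in $[-1/\sqrt2,1/\sqrt2]$. It therefore lies in $[-1+\eta,1-\eta]$, with $\eta$ depending only on $k'$. Uniformly in $t$,

$$
\mathcal E(M,t)\ge\mathcal E(M',t)=\Theta\big((q'/q_*)^H\big)\to\infty.
$$

Lemma 2 gives the lower bound.

*Case 3: $q_\infty=1$.* Here $H/\log L\to\infty$ and $M_*\sim L/(1+\vartheta)$. The lower bound follows from $\hat y(L,0)\le(1+\vartheta)M$.

For the upper bound, fix $q'<1$ with $\Phi(\mathsf k(q'),\vartheta_\infty)<(1+\delta)/(1+\vartheta_\infty)$. Use only $H'=\lceil\log(2L)/\log(1/q')\rceil$ heads, and set the other value matrices to zero. Eventually $H'\le H$, and Case 2 applied to $H'$ gives the claim. ∎

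**Proof of (c).** Part 2 of Proposition 1 and Lemmas 2 and 5 give the asymptotic formula. At fixed $H$, the realization error $\exp(-M^{1/6})$ is negligible in comparison.

In particular, the $\Theta_H$ estimate holds when $L\ge L_0(H)$ and $M\ge C_HL$. For smaller $M$, monotonicity gives the lower bound $\Omega_H(L)$, and $w=0$ gives error $L$.

Suppose finally that $L\ge2H+1$ and some model has zero error. Enlarging $M$ in Lemma 2, we obtain $f\in\mathcal F_H$ with $f(x_i)=x_i$ and $x_i\in(-1,1)$ for $0\le i\le2H+1$. Apply Lemma 3 with one node strictly between each consecutive pair of these points. By (8), $f(x_i)-G(x_i)$ has sign $(-1)^{i+1}$, contrary to Lemma 4. ∎

**Proof of (d).** The lower bounds used the model only through Lemma 2, which has the stated generality and reduces linear attention to $H=1$. The upper bounds for $H=1$, under both attention rules, follow from part 1 of Lemma 5. ∎

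### D.7 Variants of the construction

The upper bounds also survive several changes to the model.

**Large dimension.** Part 2 of Lemma 5 used $d\le\sqrt L$ only to bound $W_K^j$. With unrestricted key matrices, Theorem 2 holds for all $d\ge3$.

**Residual connection.** In that construction $Pe_\#=0$, so adding $e_\#$ to $h$ changes nothing.

**Positive stability constant.** Fix $H$, $d$ and $\varepsilon$. By (15), $\nu$ can be chosen independently of $L$, and then $\|Ph\|=\Omega(B)$. In Case 1 we have $t=0$, so replacing $\mathrm{LN}_0$ by $\mathrm{LN}_\varepsilon$ multiplies the prediction by $1-O(B^{-2})$. The change is $O(L/B^2)=o(1)$, and the formulas for $B_{\min}$ remain valid.

## Appendix E. Proof of Theorem 3

Normalized embeddings have norm $\sqrt d$, so $|c_a^j|\le\sqrt d$ and $\gamma_j\le\Gamma:=e^{2\sqrt d}$. Lemma 1 gives the lower bound on the error.

For the upper bound we use the nearly antipodal embeddings of Shaffy et al. Take centered orthonormal $u,v$ and set

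$$
e_\#=\sqrt d\,u,\qquad e_\ell=-\sqrt d\,u,\qquad e_s=\sqrt d\,(-\cos\phi\,u+\sin\phi\,v).
$$

Normalization leaves these vectors unchanged. Choose distinct $\kappa_j\in(0,1)$, put $\gamma_j=\Gamma^{\kappa_j}$, and take $\alpha_j$ from (4). For small $\nu>0$, set

$$
W_Q^j=I,\qquad W_K^j=\kappa_jI,\qquad W_V^j=\nu\alpha_jI,\qquad w=\frac{v}{\nu\sqrt d\sin\phi}.
$$

As $\phi\downarrow0$, the prediction converges on every input to the sum in (5). Letting the distinct $\kappa_j$ tend to one shows that the optimal error is at most $L^{H+1}/(L+\Gamma)^H$, for every $L$.

This is below $1/2$ when $L\le\frac12\Gamma^{H/(H+1)}$. Conversely, for $L\ge H+1$ the error is $\Omega_H(\min\{L,L^{H+1}/\Gamma^H\})$. This exceeds $1/2$ once $L\ge C_H\Gamma^{H/(H+1)}$. ∎
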